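# Generic Stability of Rationality in Reinforcement Learning: Quadratic Transfer and a Multi-Agent Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how stable rational behaviour is under environment shift and bounded rationality. Qian, Storkey and He (2026) bound the harm of a shift linearly, and ask how far imperfectly rational agents can drift from equilibrium. Both effects are governed by how often rational play meets a near-tie between actions. We bound this frequency in every turn-based Markov game, on any state space, when each of the $A$ actions carries a small random incentive at each of the $H$ steps, identical across states. For one agent or a team, the resulting instability constant is $\Theta(HA)$ in the worst game. For fixed $A$, it is $H^{\Theta(\log H/\log\log H)}$ in zero-sum games and $2^{\Theta(H)}$ in general-sum games. The margin condition assumed in fast-rate analyses thus holds along rational play for almost every incentive, with a constant that does not depend on the states. Consequently, trajectories stay within order $\sqrt{\text{rational risk}}$ of equilibrium. In cooperative and zero-sum games, the rational risk of a simulator-trained policy is quadratic in the Wasserstein shift, simultaneously for all shifts.

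## 1. Introduction

Reinforcement learning agents are usually trained in one environment and deployed in another, often beside other agents. Qian et al. (2026) measure their irrationality by the *rational value risk*: the true action value forgone at each step, summed along the deployed trajectory. Their theory charges a term linear in the Wasserstein distance between the two environments. Their first proposed direction for future work is to learn what this risk implies about the departure of a multi-agent system from its equilibrium.

In the worst case, neither question has an encouraging answer. If two actions differ in value by $\epsilon$, a shift of order $\epsilon$ reverses their ranking. The loss is then linear in the shift, and the trajectory changes completely although the risk is only $\epsilon$. Yet this example needs a finely tuned tie. Economic intuition says that losses from small errors are normally of second order (Akerlof and Yellen, 1985). Learning theory obtains such conclusions by assuming that near-ties are rare.

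We prove that they are rare, and determine how rare. Take any environment and add an incentive $c_{h,a}\in[0,\sigma]$ for using action $a$ at step $h$. There are only $HA$ such numbers, however large the state space. They are drawn once and known to the agents. The difficulty is that the visited states depend on $c$. Early decisions can reveal later incentives, and the environment can then lead the agents to a state where those incentives produce a tie.

Whether this can happen depends on the agents' interests. Let $\kappa$ be the least constant such that rational play meets an action gap of at most $\delta$ with probability at most $\kappa\delta/\sigma$. For fixed $A$, its largest possible value is as follows.

| Agents | Worst-case $\kappa$ |
|---|---|
| one agent, or common interest | $\Theta(H)$ |
| two agents, zero-sum | $\exp\big(\Theta(\log^2H/\log\log H)\big)$ |
| general-sum | $\exp(\Theta(H))$ |

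An exponential bound follows from counting action sequences, and the first row follows from convexity. The middle row is the main technical contribution. Its upper bound comes from a moment inequality iterated across scales. Its lower bound constructs games in which equilibrium play discloses the incentives to superpolynomial precision.

To our knowledge, these are the first subexponential bounds of this kind for stochastic environments that are independent of the number of states.

### 1.1 Related Works

**Rationality and Environment Shift.** We use the measures of Qian et al. (2026), which Qian and He (2026) carry over to language models. Linear transfer bounds go back to the simulation lemma, whose tight worst-case form is due to Lobel and Parr (2024). Quadratic bounds are known for linear-quadratic control (Mania et al., 2019) and under stability assumptions (Duan and Wainwright, 2024).

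**Margin Conditions.** Rare near-ties give fast rates in classification (Audibert and Tsybakov, 2007) and reinforcement learning (Farahmand, 2011; Hu et al., 2021). The passage from a margin to a rate, in Lemma 1 and Corollary 6, follows these works. They assume the margin or verify it in particular models. Our contribution is to establish it for arbitrary dynamics.

**Isolation and Genericity.** For deterministic single-agent problems, Theorem 1 reduces to the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Its proof bounds the curvature of a perturbed maximum, an idea also used in online learning (Abernethy et al., 2014). Loff and Skomra (2024) analyse deterministic games with an independent perturbation on every edge, and their bounds grow with the graph. Doraszelski and Escobar (2010) prove qualitative generic regularity of equilibria in finite stochastic games.

## 2. Preliminaries

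**Turn-Based Markov Games.** The deployment environment has a standard Borel state space, $A\ge2$ actions, horizon $H$, an initial distribution and transition kernels $p_h^\dagger$. At each step, the current state determines which of finitely many agents moves. Given an *incentive vector* $c\in\mathbb R^{H\times A}$, agent $i$ receives
$$r_h^i(s,a)+\lambda_i c_{h,a},$$
where $r_h^i$ is bounded and measurable and $\lambda_i\in\{\pm1\}$.

The game is *cooperative* if all $r^i$ coincide and all $\lambda_i=1$. This includes every episodic Markov decision process (MDP). It is *zero-sum* if there are two agents, Max and Min, with $r^2=-r^1$ and $(\lambda_1,\lambda_2)=(1,-1)$. *General-sum* games are unrestricted.

**Equilibrium.** Set $V_{H+1}^i=0$ and
$$Q_h^i(s,a)=r_h^i(s,a)+\lambda_ic_{h,a}+\mathbb E_{s'\sim p_h^\dagger(\cdot|s,a)}V^i_{h+1}(s').$$
Write $q_h(s,a)$ for the action value of the agent who moves at $(h,s)$. The *perfectly rational action* $a_h^\circ(s)$ maximises $q_h(s,\cdot)$, with ties broken in a fixed order, and $V_h^i(s)=Q_h^i(s,a_h^\circ(s))$. These actions form a subgame-perfect equilibrium with trajectory law $\mathbb P^\circ$. Any other policy profile $\pi$, possibly randomised and history-dependent, has trajectory law $\mathbb P^\pi$.

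Backward induction gives two properties. The second holds because maxima, minima and expectations are non-expansive.

- **(P1)** In every game, $q_h(s,a)$ is $\pm c_{h,a}$ plus a function of the incentives after step $h$. The sign depends only on $(h,s)$.
- **(P2)** In cooperative and zero-sum games, replacing $c$ by $c'$ changes $q_h(s,a)$ by at most $\sum_j\max_b|c_{j,b}-c'_{j,b}|$.

## 3. Stability Measures

### 3.1 Definitions

The first definition is that of Qian et al. (2026), applied to whichever agent moves.

**Definition 1 (rational value loss and risk).** Let
$$\mathcal L_h(s,a)=q_h(s,a_h^\circ(s))-q_h(s,a),\qquad \mathcal R(\pi)=\mathbb E^\pi\sum_{h=1}^H\mathcal L_h(s_h,a_h).$$
A profile is *$\epsilon$-rational* if, almost surely, each action it takes has loss at most $\epsilon$.

*Remark 1.* For one agent, $\mathcal R(\pi)$ is the optimal value minus the value of $\pi$ (Kakade and Langford, 2002).

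**Definition 2 (instability).** The *gap* at a state is $\Delta_h(s)=\min_{a\ne a_h^\circ(s)}\mathcal L_h(s,a)$. The *margin function* and the *instability* are
$$M_c(\delta)=\mathbb P^\circ\Big(\min_h\Delta_h(s_h)\le\delta\Big),\qquad K(c)=\sup_{\delta>0}\frac{M_c(\delta)}{\delta}.$$

**Definition 3 (average instability).** For $c$ uniform on $[0,\sigma]^{H\times A}$, let
$$\kappa=\sup_{\delta>0}\frac\sigma\delta\,\mathbb E_cM_c(\delta).$$

The supremum of $\kappa$ over each of our three classes does not depend on $\sigma$, since rewards can be rescaled.

### 3.2 Instability and Rational Risk

The following lemma shows that $K$ is the right constant for both questions.

**Lemma 1 (role of instability).** *Suppose $K=K(c)<\infty$.*

*(a) Every profile satisfies $\mathrm{TV}(\mathbb P^\pi,\mathbb P^\circ)^2\le4K\,\mathcal R(\pi)$.*

*(b) Every $\epsilon$-rational profile satisfies $\mathrm{TV}(\mathbb P^\pi,\mathbb P^\circ)\le K\epsilon$ and $\mathcal R(\pi)\le HK\epsilon^2$.*

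*(c) The constant $4K$ in (a) cannot be replaced by one below $K$, nor $HK$ in (b) by one below $K/8$.*

Appendix A contains the proof. Only gaps on the equilibrium path matter, because the first mistake is made on that path.

## 4. Stability Theory

The theory needs one assumption.

**Assumption 1 (random incentives).** The $c_{h,a}$ are independent and uniform on $[0,\sigma]$. The rest of the game is arbitrary, but fixed before they are drawn.

*Remark 2.* Dependence on $h$ cannot be dropped. Otherwise the action sequences $(a,b)$ and $(b,a)$ earn the same incentive, and an arbitrarily small gap between them survives every draw.

### 4.1 Cooperative Bound

**Theorem 1 (one agent or a team).** *Every cooperative game has $\kappa\le8HA$. Some MDP has $\kappa\ge HA$.*

Up to a factor of eight, no MDP is more prone to near-ties than one in which all actions are otherwise identical. Appendix B contains the proof.

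**Proof Sketch.** The optimal value is convex in $c_{h,a}$, with slope in $[0,1]$. A near-tie gives the agent a cheap way to respond to a change of incentive, which forces curvature nearby. The total curvature is at most one.

### 4.2 Zero-Sum Upper Bound

With an opponent, the curvature created by one agent can cancel that created by the other. A different argument is needed.

**Theorem 2 (zero-sum upper bound).** *For every zero-sum game and every integer $L\ge2$,*
$$\kappa\le60HA\,\big(5H^2A^{L+1}\big)^{\lceil\log_L(H\log A)\rceil}.$$
*For fixed $A$, taking $L=\lceil\log H/\log\log H\rceil$ gives $\kappa\le\exp\big((2+o(1))\log^2H/\log\log H\big)$.*

Appendix C contains the proof.

**Proof Sketch.** Fix the randomness of the transitions, and let $Z(\delta)$ count the action sequences whose losses are all at most $\delta$. Knowing $c$ coarsely narrows these down to a list. The fine part of $c$ is still random, so each listed sequence is unlikely to contain many near-ties. This gives
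$$\mathbb EZ(\delta)^L\le e\,\mathbb EZ(5H^2A^{L+1}\delta).$$
Each iteration divides $\log\mathbb EZ$ by about $L$, starting from $H\log A$.

*Remark 3.* The proof uses only (P1) and (P2). It therefore also covers robust and risk-averse agents, whose Bellman equation replaces the expectation by a functional that is non-expansive in the supremum norm.

### 4.3 Zero-Sum Lower Bound

**Theorem 3 (zero-sum lower bound).** *There are zero-sum games with $A=2$ such that, as $H\to\infty$,*
$$\kappa\ge\exp\Big(\big(\tfrac1{160}-o(1)\big)\frac{\log^2H}{\log\log H}\Big).$$
*The same lower bound holds for $\sigma K(c)$ at every $c\in[0,\sigma]^{H\times 2}$.*

Thus the polynomial isolation lemma fails under competition, and no other distribution on the cube restores it. Appendix D contains the proof.

**Proof Sketch.** One agent is paid to report the later incentives accurately. The incentives on the reporting moves would tempt it to falsify the fine digits. We therefore make it commit to a short hash of its report, using moves that are long but almost undistorted. It then spells the report at one move per digit, and its opponent may demand an audit at any time. Audits are very long, but are rarely called in equilibrium, so many reports share the time reserved for one.

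In $O(k\log^2H)$ steps, the game learns the remaining $k$ incentives $H^{\Omega(1)}$ times more precisely. It subtracts the estimates from the rewards and repeats. There is room for $\Omega(\log H/\log\log H)$ rounds.

### 4.4 Main Result

**Theorem 4 (stability trichotomy).** *Let $\bar\kappa$ be $8HA$ for cooperative games, the bound of Theorem 2 for zero-sum games, and $4HA^H$ for general-sum games.*

*(a) Every game has $\kappa\le\bar\kappa$. For each $\beta\in(0,1)$, with probability at least $1-\beta$ over $c$,*
$$K(c)\le K_\beta:=\frac{4\bar\kappa\log(6HA/\beta)}{\sigma\beta}.$$
*On this event, every profile satisfies*
$$\mathrm{TV}(\mathbb P^\pi,\mathbb P^\circ)\le2\sqrt{K_\beta\,\mathcal R(\pi)}.$$

*(b) For fixed $A\ge2$, the suprema of $\kappa$ over the three classes are, respectively,*
$$\Theta(H),\qquad H^{\Theta(\log H/\log\log H)},\qquad2^{\Theta(H)}.$$

This answers the multi-agent question of Qian et al. (2026) for turn-based systems. A polynomially small risk keeps a team near its ideal trajectory. Opponents can require a quasi-polynomially small risk, and agents with mixed motives an exponentially small one. Appendix E proves the theorem and the next two corollaries.

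### 4.5 Sim-to-Real Transfer

Consider a cooperative or zero-sum game on a metric state space. A *simulator* is a game of the same type with the same movers and incentives. It has kernels $p_h$, any initial distribution, and rewards within $\varphi$ of the true ones. As in Qian et al. (2026), its optimal state-value functions are $L_s$-Lipschitz, and
$$W_1(p^\dagger,p)=\sup_{h,s,a}W_1\big(p_h^\dagger(\cdot|s,a),p_h(\cdot|s,a)\big).$$

**Corollary 5 (quadratic transfer).** *With probability at least $1-\beta$ over $c$, the following holds for all simulators at once. Let $\hat Q$ be uniformly within $\epsilon$ of the simulator's optimal action values, and let each agent act greedily on $\hat Q$. The resulting profile satisfies*
$$\mathcal R(\hat\pi)\le4HK_\beta\,\xi^2,\qquad\xi:=\epsilon+H\varphi+HL_sW_1(p^\dagger,p).$$
*In a zero-sum game, either agent falls at most $4H^2K_\beta\xi^2$ short of its equilibrium value against a best-responding opponent.*

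The shift may be chosen adversarially after $c$ is drawn. The bound improves on the linear estimate $2H\xi$ once $\xi<1/(2K_\beta)$. For a single agent, this threshold is of order $\sigma\beta/(HA)$, up to a logarithm.

### 4.6 Asymptotic Rationality

**Corollary 6 (fast rates for almost every incentive).** *Fix a cooperative or zero-sum game. For Lebesgue-almost every $c\in\mathbb R^{H\times A}$, $K(c)$ is finite. For such $c$, any estimate $\hat Q$ and its greedy profile satisfy*
$$\mathcal R(\hat\pi)\le\min\Big\{4HK(c)\,\|\hat Q-Q^1\|_\infty^2,\ \ 4K(c)^{1/3}\mathcal E^{4/3}\Big\},$$
*where $\mathcal E$ is the $L^2(\mathbb P^{\hat\pi})$ norm of $\sum_h\max_a|\hat Q_h-Q_h^1|(s_h,a)$.*

For example, a uniform value error of order $T^{-1/2}$ after $T$ episodes gives rational risk of order $1/T$.

## 5. Empirically Testable Hypotheses

We report no experiments. The theory makes two predictions that can be checked wherever true action values are computable.

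**H1: Second-Order Harm.** Averaged over incentives, the rational risk of a simulator-optimal policy vanishes at least quadratically with the shift, even when its predicted value has first-order error.

**H2: Insensitivity to Size.** At fixed $H$, $A$ and $\sigma$, the average frequency of near-ties obeys the same bound however far the state space is enlarged.

## 6. Conclusions and Future Works

A few random incentives make rational behaviour stable in every turn-based environment. The price is linear in the horizon for a team, quasi-polynomial for opponents, and exponential for mixed motives. Three questions remain open.

**Deterministic Competition.** Theorem 3 uses chance moves. We do not know whether deterministic zero-sum games admit a polynomial bound.

**The Exact Exponent.** The constants $1/160$ and $2$ in the zero-sum exponents have not been optimised.

**Simultaneous Moves.** Mixed equilibria create exact ties by design, so they need a different stability measure.

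## Appendix A. Proof of Lemma 1

Realise the dynamics as $s_1=f_0(\omega_0)$ and $s_{h+1}=f_h(s_h,a_h,\omega_h)$, with independent uniform seeds $\omega_h$. Run $\pi$ and the equilibrium on the same seeds.

Let $\mathcal D$ be the event that some action differs from $a_h^\circ(s_h)$. The two runs agree outside $\mathcal D$, and $\mathbb P^\circ(\mathcal D)=0$. Hence
$$\mathrm{TV}(\mathbb P^\pi,\mathbb P^\circ)=\mathbb P^\pi(\mathcal D).$$

The first deviation occurs at a state of the equilibrium run. Either that state has gap at most $\delta$, or the deviation loses more than $\delta$. Thus
$$\mathbb P^\pi(\mathcal D)\le M_c(\delta)+\mathbb P^\pi(\text{some loss exceeds }\delta)\le K\delta+\mathcal R(\pi)/\delta.$$
Optimising over $\delta$ proves (a).

For (b), take $\delta=\epsilon$ in the first inequality. The total loss is at most $H\epsilon$ on $\mathcal D$ and zero elsewhere.

For (c), let $\pi_\delta$ take the second-best action at the first state with gap at most $\delta$, and act rationally otherwise. Its distance from equilibrium is $M_c(\delta)$ and its risk is at most $\delta M_c(\delta)$. So any valid constant in (a) is at least $M_c(\delta)/\delta$, for every $\delta$.

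Next choose $\delta$ with $M_c(\delta)\ge3K\delta/4$. The $\delta$-rational profile $\pi_\delta$ loses more than $\delta/2$ with probability at least $M_c(\delta)-M_c(\delta/2)\ge K\delta/4$. Its risk is therefore at least $K\delta^2/8$. ∎

## Appendix B. Proof of Theorem 1

All three upper bounds pass through one lemma. Put
$$M_{h,a}(\delta)=\mathbb P^\circ\big(a_h=a,\ \Delta_h(s_h)\le\delta\big),$$
so that $M_c\le\sum_{h,a}M_{h,a}$.

**Lemma 2 (threshold measures).** *Suppose that for each $(h,a)$ there is a measure $\mu_{h,a}$ on $\mathbb R$, depending only on the incentives other than $c_{h,a}$, such that $\mathbb E_c\,\mu_{h,a}(\mathbb R)\le B$ and*
$$M_{h,a}(\delta)\le\mu_{h,a}\big([c_{h,a}-2\delta,\ c_{h,a}+2\delta]\big)\quad\text{for all }\delta>0.$$
*Then $\kappa\le4HAB$. Moreover, with probability at least $1-\beta$,*
$$K(c)\le\frac{16HAB\log(6HA/\beta)}{\sigma\beta}.$$

*Proof.* Integrating over $c_{h,a}$ first gives $\mathbb E_cM_{h,a}(\delta)\le4B\delta/\sigma$, which bounds $\kappa$.

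The one-dimensional Hardy–Littlewood inequality states that the set
$$\Big\{u:\ \sup_{v>0}\frac{\mu([u-v,u+v])}{2v}>t\Big\}$$
has Lebesgue measure at most $2\mu(\mathbb R)/t$. Therefore $X_{h,a}=\sup_\delta M_{h,a}(\delta)/\delta$ satisfies $\Pr(X_{h,a}>t)\le w/t$, where $w=8B/\sigma$.

Let $t_0=2HAw/\beta$. Except with probability $\beta/2$, every $X_{h,a}$ is at most $t_0$. Also
$$\mathbb E\min(X_{h,a},t_0)\le w\big(1+\log(t_0/w)\big)\le w\log(6HA/\beta).$$
Apply Markov's inequality at level $\beta/2$ to the sum of these truncated variables, and use $K\le\sum X_{h,a}$. ∎

*Proof of Theorem 1.* Fix all incentives except $c_{h,a}=u$, and let $F(u)$ be the optimal expected return. The return of each profile is affine in $u$, with slope equal to its probability of playing $a$ at step $h$. So $F$ is convex with slopes in $[0,1]$, and $F''$ is a measure of mass at most one.

Let $P=\mathbb P^\circ(a_h=a)$ and $M=M_{h,a}(\delta)$, both evaluated at $u$. Keeping the same policy gives
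$$F(u+2\delta)\ge F(u)+2\delta P.$$

Now modify this policy at step $h$. Whenever it would play $a$ with gap at most $\delta$, play the second-best action and continue optimally. The modified policy has return at least $F(u)-\delta M$ at $u$, and slope $P-M$. Hence
$$F(u-2\delta)\ge F(u)-2\delta P+\delta M.$$

Adding the two inequalities,
$$\delta M\le F(u+2\delta)+F(u-2\delta)-2F(u)=\int(2\delta-|v-u|)_+\,F''(dv).$$
The integral is at most $2\delta F''([u-2\delta,u+2\delta])$. Lemma 2 applies with $\mu_{h,a}=2F''$ and $B=2$.

For the lower bound, take one state and zero rewards. The spacing between the top two of $A$ uniform variables exceeds $\delta$ with probability $(1-\delta/\sigma)^A$. Thus $\mathbb E_cM_c(\delta)=1-(1-\delta/\sigma)^{HA}$. Let $\delta\to0$. ∎

## Appendix C. Proof of Theorem 2

Fix the seeds $\omega$ of Appendix A. They assign a state to each node of the $A$-ary tree of action sequences, and this assignment does not depend on $c$.

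Call an action at a node *$\delta$-good* if its loss is at most $\delta$. Call a root-to-leaf path $\delta$-good if all its actions are. Let $Z(\delta)$ count the $\delta$-good paths, and put $\rho=5H^2A^{L+1}$.

**Lemma 3 (moment inequality).** *For $0<\delta\le\sigma/\rho$, we have $\mathbb E_cZ(\delta)^L\le e\,\mathbb E_cZ(\rho\delta)$.*

*Proof.* Let $n_h(x)\ge1$ be the number of $\delta$-good actions at the $h$-th node of a path $x$. A walk choosing uniformly among good actions follows the good path $x$ with probability $\prod_hn_h(x)^{-1}$. These probabilities sum to one, so
$$Z(\delta)\le\max_{x\ \delta\text{-good}}\ \prod_hn_h(x).\tag{1}$$

Let $w_0=HA^{L+1}\delta\le\sigma$. Divide the incentive cube into equal subcubes of side $w\in[w_0,2w_0]$. Fix a subcube $C$, and let $\mathcal P_C$ be the set of paths that are $\delta$-good for at least one $c\in C$.

By (P2), losses vary by at most $2Hw$ within $C$. Since $\delta+2Hw\le\rho\delta$,
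$$|\mathcal P_C|\le Z(\rho\delta)\quad\text{at every }c\in C.\tag{2}$$

Fix any path $x$ and let $c$ be uniform on $C$. If $n_h(x)\ge2$, some action $a$ beats the best other action by an amount in $[0,\delta]$. By (P1), given all other incentives, this confines $c_{h,a}$ to an interval of length $\delta$. Hence
$$\mathbb E\big[n_h(x)^L\mid\text{incentives after step }h\big]\le1+A^L\cdot\frac{A\delta}{w}\le1+\frac1H.$$

The factor $n_h(x)$ does not depend on the incentives before step $h$. Integrating out step $1$, then step $2$, and so on, gives
$$\mathbb E\Big[\prod_hn_h(x)^L\ \Big|\ C\Big]\le e.$$

By (1), $\mathbb E[Z(\delta)^L\mid C]\le e|\mathcal P_C|$. Apply (2) and average over $C$. ∎

*Proof of Theorem 2.* Let $\psi_j=\log\mathbb E_cZ(\sigma\rho^{-j})$. Then $\psi_0\le H\log A$. Lemma 3 and Jensen's inequality give $\psi_{j+1}\le(1+\psi_j)/L$. For $J=\lceil\log_L(H\log A)\rceil$, it follows that
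$$\psi_J\le\frac1{L-1}+\frac{H\log A}{L^J}\le2.$$

Fix $(h,a)$ and all incentives except $c_{h,a}$. Let $\mathcal Y$ be the set of paths that are $0$-good for some value of $c_{h,a}$ in $[0,\sigma]$.

Divide $[0,\sigma]$ into $2\rho^J$ equal intervals. By (P2), a path that is $0$-good at one point of an interval is $\sigma\rho^{-J}$-good throughout it. Summing over the intervals and averaging over the other incentives,
$$\mathbb E_c|\mathcal Y|\le2\rho^J\,\mathbb E_cZ(\sigma\rho^{-J})\le2e^2\rho^J\le15\rho^J.$$

For a path $x$, let $\tau(x)\in\mathbb R$ be the value of $c_{h,a}$ at which $a$ ties with the best other action at the $h$-th node. By (P1), it is determined by the other incentives. Define
$$\mu_{h,a}(I)=\mathbb E_\omega\,\#\{x\in\mathcal Y:\tau(x)\in I\}.\tag{3}$$

The equilibrium path belongs to $\mathcal Y$. If it plays $a$ at step $h$, its gap there is $|c_{h,a}-\tau(x)|$. So Lemma 2 applies with $B=15\rho^J$. ∎

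## Appendix D. Proof of Theorem 3

The construction borrows three ideas: cancellation by random turns (Peres et al., 2007), challenges between competing provers (Feige and Kilian, 1997), and Gumbel sampling (see Maddison et al., 2014).

### D.1 Protocols

Take $\sigma=2$ and actions $\pm1$. Up to a constant that affects no decision, step $h$ pays Max $a_hz_h$, where $z_h=(c_{h,+}-c_{h,-})/2\in[-1,1]$.

The state is the full record of actions and chance outcomes. Chance moves between steps are part of the transition kernels. All other payments can be settled at the last step.

A *protocol* is such a game with an additional parameter $y\in\mathbb R^k$. Max's total payoff is
$$\sum_ia_iz_i+\langle\ell,y\rangle+b_0,$$
where the *slope* $\ell$ and the bounded payment $b_0$ are functions of the record. The players know $z$ and $y$, but the rules do not depend on them. Every statement below about optimal play holds for all ways of breaking ties.

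We use three devices.

**Neutralisation.** The *mirror* of a protocol swaps the players, relabels each action $a$ as $-a$, and negates $\ell$ and $b_0$. Corresponding plays have opposite payoffs. So the mirror has the opposite value, corresponding optimal plays, and the same gaps.

To *neutralise* a protocol, let a fair coin choose between it and its mirror. The result has value zero for all real $z$ and $y$. Outputs are read from the corresponding unmirrored play, so guarantees about them are preserved. An *idle step* is a neutralised move with no further consequences.

**Masked moves.** Chance draws a fair sign $\zeta$ just before step $i$, and the mover is deemed to announce the bit $\zeta a_i$. The step pays at most $1$ in absolute value. If the announced bit does not depend on $\zeta$, the expected payment is zero.

**Parity messages.** A message of $t$ bits with redundancy $b$ occupies $t$ groups of $b$ steps, all played by Max. Chance first reveals independent $u_i$, uniform on $[-1,1]$, and step $i$ carries the extra payment $-a_iu_i$. Each bit is the product of the actions in its group.

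Let $W=\sum_i|z_i-u_i|$. The best payment compatible with a given message is $W$ minus a *cost*. Flipping at most one action per group shows that every message has cost in $[0,\nu]$, where
$$\nu=2\sum_{\text{groups}}\ \min_{i\in\text{group}}|z_i-u_i|.$$
Each minimum exceeds $v\in[0,2]$ with probability at most $(1-v/2)^b$. Thus, for $0<\theta\le1$,
$$\mathbb E\nu\le\frac{4t}b,\qquad\Pr(\nu>\theta)\le t\exp\Big(-\frac{b\theta}{4t}\Big).\tag{4}$$

### D.2 Reporting One Block

For a large integer $g$, set
$$m=g^{10},\qquad d=\lceil2\log_2g\rceil,\qquad D=md,\qquad\theta=g^{-3},\qquad t=50g^3.$$

**Lemma 4 (block protocol).** *There is a protocol with parameter $y\in\mathbb R^m$ and slopes in $[-\frac12,\frac12]^m$ with the following properties.*

*(i) Each play either ends regularly after exactly $50m+2D$ steps, with an output $\hat y\in[-1,1]^m$, or ends in an audit within $50m+2D+2D^2$ steps.*

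*(ii) Uniformly over $z,y$ with entries in $[-1,1]$, optimal play ends regularly with $\|\hat y-y\|_\infty\le1/g$, except with probability $e^{-\Omega(g)}$.*

*Proof.* Divide $[-1,1]$ into $2^d$ equal cells. Let $\mathcal X\subset[-1,1]^m$ be the grid of cell centres, and identify its points with $D$-bit strings.

**Rules.**

1. Chance reveals independent standard Gumbel variables $\Gamma_x$, clipped to $[-2D,2D]$, and a uniformly random function $\phi:\mathcal X\to\{\pm1\}^t$. Define
$$S(x)=\tfrac14\langle x,y\rangle-\tfrac18\|x\|_2^2+\theta\Gamma_x,\qquad S^*=\max_xS(x).$$

2. Max sends a tag $\eta\in\{\pm1\}^t$ as a parity message with redundancy $g^7$. This takes $50m$ steps. Put
$$S_\eta(x)=S(x)-14\cdot\mathbf 1\{\phi(x)\ne\eta\}.$$

3. Max spells a point $x$ by $D$ masked moves. After each one, Min passes or challenges by a masked move. If she always passes, Max receives $S_\eta(x)$ and the output is $x$.

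4. A challenge pays Max $4$ and starts an audit, decided by a fair coin. On heads, Max sends the remaining bits of $x$ as a parity message with redundancy $2D$, and receives $2S_\eta(x)$. On tails, Min plays those same steps, again with extra payments $-a_iu_i$, and nothing else is paid.

The slopes are $x/4$, $x/2$ or $0$, and the lengths are as stated.

**Value of a challenge.** Let $\bar S$ be the maximum of $S_\eta$ over completions of the current prefix. Heads has value
$$\mathbb E\Big[W+\max_x\big(2S_\eta(x)-\mathrm{cost}(x)\big)\Big],$$
with the maximum taken over those completions. Tails has value $-\mathbb EW$. By (4), $\mathbb E\nu\le2$. Hence the value just after a challenge, including the fee, lies in
$$[\bar S+3,\ \bar S+4].\tag{5}$$

**A good event.** We show that, except with probability $e^{-\Omega(g)}$:

- (E1) $\phi$ is injective on $\mathcal T=\{x:S(x)\ge S^*-14\}$;
- (E2) every $x$ with $S(x)\ge S^*-\theta$ has $\|x-y\|_\infty\le1/g$;
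- (E3) every tag has cost at most $\theta$.

Clipping changes some $\Gamma_x$ with probability at most $2^{D+1}e^{-2D}$, so we may ignore it. Then $S(x)=\text{const}-\theta\log E_x$, where the $E_x$ are independent exponential variables with rates
$$\gamma_x\propto\exp\big(-\|x-y\|_2^2/(8\theta)\big),\qquad\sum_x\gamma_x=1.$$

For (E1), condition on the minimiser and on $E_{\min}$, which has mean one. By memorylessness, any other $x$ belongs to $\mathcal T$ with probability at most $\gamma_x(e^{14/\theta}-1)E_{\min}$. So $\mathbb E|\mathcal T|\le e^{14g^3}$. Markov's inequality and a union bound over pairs show that (E1) fails with probability at most
$$e^{-g^3}+e^{30g^3}2^{-50g^3}.$$

For (E2), note that $\gamma$ is a product distribution. Each coordinate has at most $2g^2$ grid values, one of which is within $g^{-2}$ of $y_i$. The set $\mathcal B=\{x:\|x-y\|_\infty>1/g\}$ therefore has mass
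$$\gamma(\mathcal B)\le4mg^2e^{-g/8}.$$
Failure of (E2) implies $\min_{x\in\mathcal B}E_x\le e\min_{x\notin\mathcal B}E_x$. This has probability
$$\frac{e\gamma(\mathcal B)}{e\gamma(\mathcal B)+1-\gamma(\mathcal B)}\le e\gamma(\mathcal B).$$

By (4), (E3) fails with probability at most $te^{-g/200}$.

**Optimal play on the good event.** Let $U(\eta)$ be the value at the start of rule 3.

First suppose $\eta=\phi(\hat x)$ for some $\hat x$ with $\hat S:=S(\hat x)\ge S^*-7$. By (E1), every $x\neq\hat x$ has
$$S_\eta(x)\le S^*-14\le\hat S-7.$$

We claim that along the spelling of $\hat x$, the value before each mask is drawn equals $\hat S$. This holds at the end of the spelling. Proceed backwards.

- At Min's turn, passing gives Max at most $\hat S+1$. By (5), challenging gives him at least $\hat S+2$. She passes under either mask.
- At Max's turn, the correct bit gives him at least $\hat S-1$. After a wrong bit, Min can challenge under either mask, so he gets at most $1+(\hat S-7)+4=\hat S-2$. He announces the correct bit under either mask.

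In both cases the masked payment has mean zero, which proves the claim. Thus $U(\eta)=\hat S$, and play ends regularly with output $\hat x$.

For every other tag, $\max_xS_\eta(x)<S^*-7$. Min can challenge at her first turn, so $U(\eta)<S^*-2$.

Max chooses a tag maximising $U(\eta)-\mathrm{cost}(\eta)$. The tag of a maximiser of $S$ has $U=S^*$. By (E3), the chosen tag therefore has $U(\eta)\ge S^*-\theta$. It is of the first kind, and its output is accurate by (E2). ∎

### D.3 Sharing the Audit Time

Put $\Lambda=51+2d+2d^2$.

**Lemma 5 (amplifier).** *Let $g$ be sufficiently large, and let $k$ be a multiple of $m$ with $g^{20}\le k\le g^{41}$. There is a protocol with $(\Lambda-1)k$ steps, slopes in $[-\frac12,\frac12]^k$ and an output $\hat y\in[-1,1]^k$, such that for all $z,y$ with entries in $[-1,1]$, optimal play gives $\|\hat y-y\|_\infty\le1/g$ with probability at least $1/2$.*

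*Proof.* Split $y$ into $k/m$ blocks. We define protocols $\Pi_j$ backwards, starting from $\Pi_{k/m+1}$, which only idles.

To form $\Pi_j$, run Lemma 4 on block $j$. After a regular ending, continue with $\Pi_{j+1}$. After an audit, idle for all remaining steps. Then neutralise the whole protocol.

Both continuations have value zero, so optimal play within each block is as in Lemma 4. The blocks contribute slopes on disjoint coordinates. A play contains at most one audit, so the number of steps needed is at most
$$\frac km(50m+2D)+2D^2\le(\Lambda-1)k,$$
where we used $k\ge m^2$.

The protocol $\Pi_1$ outputs the concatenated reports, or $0$ if there was an audit. Its failure probability is at most $g^{31}e^{-\Omega(g)}\le1/2$. ∎

### D.4 Recursion

Let
$$g=\lfloor H^{1/40}\rfloor,\qquad J=\Big\lfloor\frac{\log H}{4\log\log H}\Big\rfloor,\qquad N_j=g^{20}\Lambda^j.$$
For large $H$ we have $\Lambda\le\log^2H$, and hence $N_J\le H\le g^{41}$.

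We construct games $\mathcal G_j$ of horizon $N_j$ with the following property. For every $z\in[-1,1]^{N_j}$, optimal play meets a gap in $[2g^{-j},6g^{-j}]$ with probability at least $4^{-j}$.

The game $\mathcal G_0$ idles until its last step, where Max receives $a(z_{N_0}+2)$. The gap there lies in $[2,6]$.

Given $\mathcal G_j$, put $k=N_j$, and let $y$ be the last $k$ entries of the vector $z$ for $\mathcal G_{j+1}$. Run the amplifier on the preceding steps, withholding the payment $\langle\ell,y\rangle$. A fair coin then determines how the last $k$ steps are used.

- **Heads.** Chance draws $\alpha\in\{\pm1\}^k$ with mean $2\ell$. Max plays every step, and is fined $3$ whenever $a_i\ne\alpha_i$. He plays $\alpha$, so this branch has value $2\langle\ell,y\rangle$.
- **Tails.** Play the neutralisation of $\mathcal G_j$, with its own payments divided by $g$ and with the extra payment $-\sum_ia_i\hat y_i$. The total payoff is $1/g$ times that of the neutralised game at the vector $g(y-\hat y)$. This branch has value zero, whether or not $\hat y$ is accurate.

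The continuation is worth exactly $\langle\ell,y\rangle$, so optimal play in the amplifier is unchanged. With probability at least $1/4$, the report is accurate and the coin shows tails. In that case $g(y-\hat y)\in[-1,1]^k$, and the property of $\mathcal G_j$ applies with all gaps divided by $g$. This completes the induction.

Pad $\mathcal G_J$ to horizon $H$ with idle steps. Then $M_c(6g^{-J})\ge4^{-J}$ for every $c$ in the cube. Hence both $\kappa$ and $\sigma K(c)$ are at least
$$\frac13\Big(\frac g4\Big)^J=\exp\Big(\big(\tfrac1{160}-o(1)\big)\frac{\log^2H}{\log\log H}\Big).\qquad∎$$

## Appendix E. Proofs of Theorem 4 and Corollaries 5 and 6

**General-sum upper bound.** In (3), count the thresholds of all $A^{h-1}$ nodes at step $h$, instead of those on paths in $\mathcal Y$. This needs only (P1), and Lemma 2 applies with $B=A^{H-1}$.

In all three classes, Lemma 2 has now been applied with $4HAB=\bar\kappa$. Together with Lemma 1(a), this proves Theorem 4(a).

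**General-sum lower bound.** Use the normalisation of Appendix D.1, with two agents and $\lambda_1=\lambda_2=1$. Start from the interval $I_1=[-1,1]$.

At each step $h<H$, agent 1 selects the upper ($a_h=+1$) or lower ($a_h=-1$) half of $I_h$ as $I_{h+1}$. With probability $1/H$ the game then *freezes*. In that case $\tau$ is set to the midpoint of $I_h$, and his remaining moves earn only their incentives. If the game never freezes, $\tau$ is the midpoint of $I_H$.

Agent 2 moves at step $H$ and receives the extra reward $-a_H\tau$. If the game froze at step $h$, agent 1 is fined $3H^2$ when $a_H\ne a_h$.

Almost surely $z_H$ is not dyadic, and agent 2 plays $\operatorname{sign}(z_H-\tau)$. From any unfrozen state, agent 1 avoids all fines by always selecting the side of the midpoint on which $z_H$ lies. This earns him at least $-H$. Selecting the other side earns at most $H-3H=-2H$.

So $z_H\in I_H$ whenever the game does not freeze, which has probability at least $1/e$. The last gap is then $2|z_H-\tau|\le2^{2-H}$. Therefore $\kappa\ge2^{H-1}/e$.

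For $A>2$, add copies of action $+1$ that fine the mover $2\sigma$, crediting the opponent in the zero-sum case. These actions are never optimal, so values are unchanged and gaps cannot increase. With Theorems 1–3, this proves Theorem 4(b). ∎

**Proof of Corollary 5.** Write $\tilde Q,\tilde V$ for agent 1's optimal values in the simulator. Kantorovich–Rubinstein duality gives
$$\|Q_h^1-\tilde Q_h\|_\infty\le\varphi+L_sW_1(p^\dagger,p)+\|V^1_{h+1}-\tilde V_{h+1}\|_\infty.$$
This is the recursion behind Lemma 3 of Qian et al. (2026). Maxima and minima are non-expansive, so $\|\hat Q-Q^1\|_\infty\le\xi$. Every greedy action therefore has loss at most $2\xi$. Lemma 1(b) gives the first claim on the event $K\le K_\beta$, which does not involve the simulator.

For the second claim, let Max play greedily and let Min best-respond by backward induction. Write $U_h$ for the resulting values. Induction gives
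$$V_h^1-2(H-h+1)\xi\le U_h\le V_h^1.$$
If Min chooses $a$ at $s$, then $Q_h^1(s,a)-2H\xi\le U_h(s)\le V_h^1(s)$. So the joint profile is $2H\xi$-rational, and the deviation event $\mathcal D$ has probability at most $2HK_\beta\xi$.

By telescoping, Max's shortfall is his expected total loss minus Min's. His total loss is at most $2H\xi$, and vanishes outside $\mathcal D$. The shortfall is thus at most $4H^2K_\beta\xi^2$. The argument for Min is symmetric. ∎

**Proof of Corollary 6.** Letting $\beta\to0$ in Theorem 4 shows that $K$ is finite almost everywhere on $[0,\sigma]^{H\times A}$. A translation of this cube can be absorbed into the rewards, and countably many translates cover $\mathbb R^{H\times A}$.

The first bound follows from Lemma 1(b). For the second, the loss at step $h$ is at most $2\max_a|\hat Q_h-Q_h^1|(s_h,a)$, and all losses vanish outside $\mathcal D$. The Cauchy–Schwarz inequality and Lemma 1(a) give
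$$\mathcal R(\hat\pi)\le2\mathcal E\sqrt{\mathbb P^{\hat\pi}(\mathcal D)}\le2\mathcal E\big(4K\mathcal R(\hat\pi)\big)^{1/4}.$$
Rearranging completes the proof. ∎
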